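# Anytime-Valid $F$-Tests Through a Comparison of Two Gaussian Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lindon, Ham, Tingley and Bojinov (2022) gave a sequential $F$-test for the Gaussian linear model that controls Type I error uniformly over time and over all nuisance parameters. Existing proofs identify the test statistic as the likelihood ratio of a scale-free reduction of the data, and then apply a martingale inequality. We prove the full theorem without making this identification. The null probability of first rejecting at time $n$ does not depend on the error variance, so we may choose a different variance for each $n$. For one explicit choice, the rejection rule becomes a pointwise inequality between two Gaussian densities, and summing over $n$ finishes the proof. The only distribution theory required is the normal law of the least squares estimator and residuals. No integral is evaluated.

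**Keywords:** Anytime-Valid Inference, Sequential $F$-Test, Confidence Sequences, Nuisance Parameters, Change of Measure

## 1 Introduction

### 1.1 Why Another Proof?

An analyst who inspects an experiment after every observation needs an error guarantee that covers all sample sizes together. Theorem 2.1 of Lindon et al. (2022) supplies one for regression coefficients, with arbitrary nuisance covariates and unknown variance. Their statistic can be read from ordinary regression output, but its justification draws on maximal invariants, their densities and martingale theory. We show that a first course in regression is enough.

### 1.2 Motivation

Consider first a simple null $\mathbb P$ and a simple alternative $\mathbb Q$. Let $A_n$ be the event that their likelihood ratio first reaches $1/\alpha$ at time $n$. On $A_n$ the null density is at most $\alpha$ times the alternative density. The events are disjoint, so

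$$
\sum_n \mathbb P(A_n)\le \alpha\sum_n\mathbb Q(A_n)\le\alpha. \tag{1}
$$

This argument needs the same $\mathbb Q$ in every term. It does not need the same $\mathbb P$: if all members of a composite null give $A_n$ the same probability, each term can be bounded using whichever member is most convenient. Our proof uses this freedom to choose the null variance as a function of $n$.

Sections 1.3 and 1.4 cover earlier work and notation. Section 2 states the theorem and Section 3 proves it. Appendix A verifies the classical least squares fact that we use. Appendix B, which the theorem does not need, recovers the martingale property by the same method.

### 1.3 Literature Review

The theorem, the statistic and the Gaussian mixture alternative are those of Lindon et al. (2022). Their argument passes through maximal invariants and multivariate $t$ densities to a martingale, and they derive the statistic again as a right-Haar Bayes factor. Invariance reductions in sequential analysis are treated by Hall et al. (1965) and Lai (1976). Hendriksen et al. (2021) and Pérez-Ortiz et al. (2024) give general results based on integration over the group. Wang and Ramdas (2025) treat the one-sample $t$-test in detail, and Grünwald and Koolen (2025) treat one-sided tests of a single regression coefficient.

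The simplest earlier proof known to us is the scalar-outcome case of Lindon (2026, Theorem 1). It normalizes the residual vector and uses the angular central Gaussian law (Chikuse, 1990) to identify the statistic as a density ratio on the sphere. It then deduces a martingale in the invariant filtration and applies the inequality of Ville (1939).

Our ingredients are classical. Argument (1) is that of Wald (1945), and Robbins (1970) uses it with mixture alternatives. Replacing a composite normal null by one well-chosen member, whose variance may depend on the level, is a fixed-sample device of Lehmann and Stein (1948). For fixed-sample regression tests based on ratios of quadratic forms, see King (1980). Our contribution is to make the choice of variance separately in each term of (1). We have not found this proof in the literature.

### 1.4 Notation

The model is

$$
y_i=x_i'\beta+z_i'\delta+\varepsilon_i,\qquad \varepsilon_i\overset{\text{iid}}{\sim}N(0,\sigma^2), \tag{2}
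$$

with $x_i\in\mathbb R^p$, $z_i\in\mathbb R^d$, $p\ge0$, $d\ge1$ and $\sigma>0$. The covariates form an arbitrary fixed sequence. Random covariates independent of the errors are covered by conditioning on them. Write $\mathbb P_{\beta,\delta,\sigma}$ for the law of $(y_1,y_2,\dots)$.

Stack the first $n$ rows as $Y_n$, $X_n$ and $Z_n$, and put $W_n=[X_n,Z_n]$. Let $P_A$ be the orthogonal projection onto the column space of $A$. Let $\mathcal N$ be the set of $n>p+d$ for which $W_n$ has full column rank. For $n\in\mathcal N$, write the least squares fit as

$$
Y_n=X_n\hat\beta_n+Z_n\hat\delta_n+K_nr_n. \tag{3}
$$

Here the columns of $K_n$ are a fixed orthonormal basis of the orthogonal complement of the column space of $W_n$. Thus $r_n=K_n'Y_n$ lists the $\nu_n=n-p-d$ coordinates of the residual, and the usual variance estimator is $s_n^2=\|r_n\|^2/\nu_n$.

Fix any symmetric positive definite $d\times d$ matrix $\Phi$, and put

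$$
V_n=Z_n'(I-P_{X_n})Z_n,\qquad M_n=V_n-V_n(\Phi+V_n)^{-1}V_n.
$$

The matrix $V_n$ is written $\tilde Z_n'\tilde Z_n$ in Lindon et al. (2022).

## 2 Main Results: Sequential $F$-Tests

**Theorem 2.1** (Lindon et al., 2022). *For $n\in\mathcal N$ and $s_n>0$, define*

$$
B_n(Y_n)=\sqrt{\frac{\det\Phi}{\det(\Phi+V_n)}}\left(\frac{\nu_ns_n^2+\hat\delta_n'V_n\hat\delta_n}{\nu_ns_n^2+\hat\delta_n'M_n\hat\delta_n}\right)^{(n-p)/2}, \tag{4}
$$

*and set $B_n=0$ otherwise. Put $p_n=1/B_n$ when $B_n>0$ and $p_n=1$ otherwise. For every $\beta\in\mathbb R^p$, $\sigma>0$ and $\alpha\in(0,1)$,*

$$
\mathbb P_{\beta,0,\sigma}[\exists n:p_n\le\alpha]=\mathbb P_{\beta,0,\sigma}[\exists n:B_n\ge1/\alpha]\le\alpha. \tag{5}
$$

Formula (4) is their statistic, as given in their equations (30) and (56), with the inner fractions cleared. For $n\in\mathcal N$ the event $s_n=0$ has probability zero. Their $p$-value assertion is printed with "for all $n$". The intended and stronger form, with "there exists $n$", is the one proved here.

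**Corollary 2.2.** *The sets $C_n=\{\delta_0:B_n(Y_n-Z_n\delta_0)\le1/\alpha\}$ satisfy $\mathbb P_{\beta,\delta,\sigma}[\forall n:\delta\in C_n]\ge1-\alpha$ for all parameter values.*

This follows by applying the theorem to the observations $y_i-z_i'\delta$, which obey the null model.

## 3 Theory

### 3.1 Least Squares Preliminaries

We use three elementary facts.

**(a) Sampling law.** For $n\in\mathcal N$, the vectors $\hat\delta_n-\delta$ and $r_n$ are functions of the errors alone. They are independent, with laws $N(0,\sigma^2V_n^{-1})$ and $N(0,\sigma^2I)$. This textbook fact is verified in Appendix A.

**(b) The matrix $M_n$.** Its definition factors as $M_n=V_n(\Phi+V_n)^{-1}\Phi$. Taking inverses and determinants gives

$$
M_n^{-1}=V_n^{-1}+\Phi^{-1},\qquad \frac{\det M_n}{\det V_n}=\frac{\det\Phi}{\det(\Phi+V_n)}.
$$

**(c) Shifts and rescalings.** Replacing $Y_n$ by $aY_n+X_nb$, with $a>0$ and $b\in\mathbb R^p$, changes none of $B_1,\dots,B_n$. Indeed, for each $k\le n$ in $\mathcal N$ it replaces $Y_k$ by $aY_k+X_kb$. This multiplies both $\hat\delta_k$ and $s_k$ by $a$, which cancels in (4).

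### 3.2 Sequential $F$-Tests via a Choice of Null Variance

*Proof of Theorem 2.1.* The two events in (5) are equal. Each is the disjoint union over $n\in\mathcal N$ of

$$
A_n=\{B_n\ge1/\alpha,\ \ B_k<1/\alpha\text{ for all }k<n\}.
$$

Let $\mathbb Q$ be the law of the whole sequence (2) when $\beta=0$, $\sigma=1$, and $\delta\sim N(0,\Phi^{-1})$ is drawn once, independently of the errors. By the summation in (1), it suffices to show that $\mathbb P_{\beta,0,\sigma}(A_n)\le\alpha\,\mathbb Q(A_n)$.

Fix $n\in\mathcal N$, and put $m=n-p$ and $U=(\hat\delta_n,r_n)\in\mathbb R^m$. Fact (c) has two consequences.

1. We may replace $Y_n$ by $(Y_n-X_n\beta)/\sigma$, which is standard normal under the null. Hence $\mathbb P_{\beta,0,\sigma}(A_n)$ does not depend on $\beta$ or $\sigma$.
2. We may replace $Y_n$ by $Y_n-X_n\hat\beta_n=Z_n\hat\delta_n+K_nr_n$. Hence $A_n=\{U\in E\}$ for a Borel set $E\subset\mathbb R^m$.

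For $u=(v,r)\in\mathbb R^d\times\mathbb R^{\nu_n}$, let

$$
q_0(u)=v'V_nv+\|r\|^2,\qquad q_1(u)=v'M_nv+\|r\|^2.
$$

Under $\mathbb Q$, facts (a) and (b) show that $\hat\delta_n\sim N(0,M_n^{-1})$, independently of $r_n\sim N(0,I)$. For any $c>0$, the densities of $U$ under $\mathbb P_{0,0,c}$ and under $\mathbb Q$ are therefore

$$
f_c=\frac{\sqrt{\det V_n}}{(2\pi)^{m/2}c^m}\,e^{-q_0/(2c^2)},\qquad g=\frac{\sqrt{\det M_n}}{(2\pi)^{m/2}}\,e^{-q_1/2}.
$$

Put $D=\sqrt{\det M_n/\det V_n}$. By (b) and (4), whenever $r_n\ne0$,

$$
B_n=D\left(\frac{q_0}{q_1}\right)^{m/2},\qquad \frac{g}{f_c}=Dc^m\exp\left(\frac{q_0-c^2q_1}{2c^2}\right), \tag{6}
$$

with all functions evaluated at $U$.

**Choose $c$ so that $Dc^m=1/\alpha$.** By the first formula in (6), the inequality $B_n\ge1/\alpha$ says that $q_0\ge c^2q_1$. By the second, this says that $f_c\le\alpha g$. So $f_c\le\alpha g$ on $E$, and

$$
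\mathbb P_{\beta,0,\sigma}(A_n)=\mathbb P_{0,0,c}(A_n)=\int_Ef_c\le\alpha\int_Eg=\alpha\,\mathbb Q(A_n).\qquad\square
$$

**Remark 3.1.** The constant $c$ depends on $n$, $\alpha$, $\Phi$ and the covariates, but not on the outcomes. For the one-sample $t$-test ($p=0$, $z_i=1$, $\Phi=\phi$), the chosen variance is

$$
c^2=\left(\frac{\phi+n}{\phi\alpha^2}\right)^{1/n}.
$$

**Remark 3.2.** We keep the whole residual vector in $U$ because $A_n$ depends on the past. The current $t$-statistic does not determine the earlier ones, contrary to Lemma C.1 in the October 2022 version of Lindon et al. For example, the samples $(1,2,3)$ and $(1,3,2)$ have the same one-sample $t$-statistic at time 3, but their values at time 2 are 3 and 2.

## 4 Discussion

The earlier proofs all establish that $B_n$ is an exact likelihood ratio. To do so they integrate out the scale, by means of a Haar integral, a $t$ density or an angular Gaussian density. Even the last of these rests on polar coordinates and a radial integral. The proof above omits this step. It needs only that one level set of $B_n$ is also a level set of a Gaussian likelihood ratio, which is visible in (6). It also needs no filtration or conditional expectation, because time uniformity comes directly from the sum (1). Working in the coordinates $(\hat\delta_n,r_n)$ reduces the matrix algebra to the factorization in (b).

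The result has the generality of the original: all dimensions, designs, positive definite $\Phi$ and nuisance parameters, with an infinite horizon and the same threshold. The argument does use the fact that the unknown scale is a single number. We make no claim about the vector-outcome extension of Lindon (2026).

## References

Chikuse, Y. (1990). The matrix angular central Gaussian distribution. *Journal of Multivariate Analysis* 33(2), 265–274.

Grünwald, P. and W. M. Koolen (2025). Supermartingales for one-sided tests: Sufficient monotone likelihood ratios are sufficient. arXiv:2502.04208.

Hall, W. J., R. A. Wijsman, and J. K. Ghosh (1965). The relationship between sufficiency and invariance with applications in sequential analysis. *Annals of Mathematical Statistics* 36(2), 575–614.

Hendriksen, A., R. de Heide, and P. Grünwald (2021). Optional stopping with Bayes factors: A categorization and extension of folklore results, with an application to invariant situations. *Bayesian Analysis* 16(3), 961–989.

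King, M. L. (1980). Robust tests for spherical symmetry and their application to least squares regression. *Annals of Statistics* 8(6), 1265–1271.

Lai, T. L. (1976). On confidence sequences. *Annals of Statistics* 4(2), 265–280.

Lehmann, E. L. and C. Stein (1948). Most powerful tests of composite hypotheses. I. Normal distributions. *Annals of Mathematical Statistics* 19(4), 495–516.

Lindon, M. (2026). Anytime-valid inference in linear models with clustered outcomes: Exact multivariate tests and cluster-robust confidence sequences. arXiv:2610.25613.

Lindon, M., D. W. Ham, M. Tingley, and I. Bojinov (2022). Anytime-valid $F$-tests for faster sequential experimentation through covariate adjustment. arXiv:2210.08589, version dated October 18, 2022.

Pérez-Ortiz, M. F., T. Lardy, R. de Heide, and P. Grünwald (2024). E-statistics, group invariance and anytime-valid testing. *Annals of Statistics* 52(4), 1410–1432.

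Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics* 41(5), 1397–1409.

Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.

Wald, A. (1945). Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics* 16(2), 117–186.

Wang, H. and A. Ramdas (2025). Anytime-valid t-tests and confidence sequences for Gaussian means with unknown variance. *Sequential Analysis*. arXiv:2310.03722.

## A The Classical Least Squares Law

*Proof of fact (a).* Drop the index $n$. Full column rank of $W$ makes $(I-P_X)Z$ injective, so $V$ is positive definite. Put $L=V^{-1}Z'(I-P_X)$. Then

$$
LX=0,\qquad LZ=I,\qquad LK=0,\qquad LL'=V^{-1}.
$$

Applying $L$ to (3) and to (2) gives $\hat\delta=LY=\delta+L\varepsilon$. Also $r=K'Y=K'\varepsilon$. The pair $(L\varepsilon,K'\varepsilon)$ is centered Gaussian, with covariances $\sigma^2V^{-1}$ and $\sigma^2I$ and cross-covariance $\sigma^2LK=0$. $\square$

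## B Recovering the Martingale

Let $\mathcal I_n$ be the $\sigma$-field of events determined by $Y_n$ and unchanged by all the maps in (c). These $\sigma$-fields increase with $n$, and $B_n$ is $\mathcal I_n$-measurable.

**Proposition B.1.** *Under every null law $\mathbb P$, the process $(B_n)_{n\in\mathcal N}$ is a martingale with mean one with respect to $(\mathcal I_n)$.*

*Proof.* Fix $n\in\mathcal N$. Consequences 1 and 2 in Section 3.2 hold for every $A\in\mathcal I_n$. For $t>0$, choosing $Dc^m=t$ in (6) therefore gives

$$
\mathbb Q(A)\ge t\,\mathbb P(A)\ \text{ if }A\subset\{B_n\ge t\},\qquad \mathbb Q(A)\le t\,\mathbb P(A)\ \text{ if }A\subset\{0<B_n\le t\}.
$$

Now take any $A\in\mathcal I_n$ and $\rho>1$, and put $S_j=A\cap\{\rho^j\le B_n<\rho^{j+1}\}$ for $j\in\mathbb Z$. Both $\mathbb Q(S_j)$ and $\mathbb E_{\mathbb P}[B_n1_{S_j}]$ lie between $\rho^j\mathbb P(S_j)$ and $\rho^{j+1}\mathbb P(S_j)$. The event $B_n=0$ has probability zero under both laws, so summing over $j$ gives

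$$
\rho^{-1}\mathbb Q(A)\le\mathbb E_{\mathbb P}[B_n1_A]\le\rho\,\mathbb Q(A).
$$

Letting $\rho\downarrow1$ yields $\mathbb E_{\mathbb P}[B_n1_A]=\mathbb Q(A)$, and in particular $\mathbb E_{\mathbb P}[B_n]=1$. Since $n+1\in\mathcal N$ and $A\in\mathcal I_{n+1}$, we also have $\mathbb E_{\mathbb P}[B_{n+1}1_A]=\mathbb Q(A)=\mathbb E_{\mathbb P}[B_n1_A]$. This is the martingale property. $\square$
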